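\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\thit}{t_{hit}}
\newcommand{\tmix}{t^f_{mix}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}
\title[Sharp annealing rates via landscape modification]{Sharp annealing rates for Metropolis--Hastings with landscape modification}
\author{Claude}
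\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Metropolis--Hastings sampler of Choi and Zhang, which flattens a Hamiltonian $\mcH$ above a threshold and varies the strength $\alpha$ of the flattening in time. Their mixing bound for a quadratic modification and a logarithmic schedule is false, and we replace it by sharp results.

First, for every symmetric proposal chain and every $\mcH$, an exponential modification with $\alpha$ decaying like $1/t$ has mixing time $\bO(\thit/\varepsilon)$, where $\thit$ is the maximal hitting time of the proposal. The bound does not depend on $\mcH$. Neither factor can be improved in general, whatever the modification or schedule.

Next, we consider the ferromagnetic Ising model on $N$ vertices with any fixed positive coupling and field. We construct schedules that mix from the worst initial state in $\bO(N\ln N)$ single-site steps on the hypercube and on the complete graph. This order is optimal and is smaller than the orders claimed earlier. The same bound holds on all dense regular graphs and on a class of high-dimensional graphs, and $\bO(N^2)$ steps suffice on all regular expanders whose degree exceeds a fixed power of $\ln N$.
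\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\mu\propto e^{-\mcH}$ be a distribution on a finite set $\mcX$. The Metropolis--Hastings (MH) algorithm turns a symmetric proposal chain into a sampler for $\mu$, but its relaxation time is exponential in the critical height of $\mcH$ \citep{HS88}. One remedy is to run the algorithm on a concave function of the energy. This idea appears in \citet{FQG97} and \citet{Cat98}, and was developed as \emph{landscape modification} by \citet{C20,C22}.

Our starting point is \citet{CZ21}, who let the strength of the modification depend on time. Their main result, Theorem 5.3, asserts that a quadratic modification with a logarithmic schedule has mixing time
\begin{equation}\label{eq:CZ}
\bO\big(K^{-1}\mathcal M\,\varepsilon^{-3\pi/(2\mathcal M)}\big),\qquad \mathcal M=\ln|\mcX|\vee(\mcH_{\max}-\mcH_{\min}),
\end{equation}
where $K$ is the prefactor in a spectral gap bound. For fixed $\varepsilon$ they deduce the bounds $\bO(n^22^n)$ and $\bO(n^3)$ for the Ising model on the $n$-dimensional hypercube and on the complete graph $K_n$, and $\bO(n^4)$ for the Potts model on the $n\times n$ torus. We shall see that \eqref{eq:CZ} is false, and that their schedule needs exponential time in all three models. It is therefore natural to ask what the correct general rate is, and whether other parameters give rapid mixing in the examples.

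Related work does not settle these questions. General analyses of annealing rest on weak Poincar\'e inequalities \citep{HMRW24} or on the action of the annealing path \citep{HJLWZ26}, both of which depend on the landscape. The latter paper obtains $\bO(n^5)$ steps for the zero-field mean-field Ising model at fixed temperature and accuracy. With a field, \citet{BR16} obtain polynomial mixing for that model by entropy dampening. On random regular graphs of fixed degree, single-site dynamics are known to converge quickly from biased, ordered or symmetric initial laws in various temperature ranges \citep{GSS25,GS26,GPY25}. Cluster algorithms sample ferromagnetic Ising models on all graphs \citep{FGW22}, but use non-local moves. We know of no earlier valid polynomial bound for single-site annealing from the worst initial state on the hypercube.

The contributions of this paper are the following.
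\begin{itemize}
\item \textbf{The optimal model-independent rate.} An exponential modification gives total variation error at most $1600\,\thit/t$ at every time $t$, for every $\mcH$ (Theorem \ref{thm:upper}). The factor $\thit$ is necessary for every proposal chain, and the order $1/t$ is necessary already on three states (Theorem \ref{thm:lower}).
\item \textbf{Optimal mixing on the hypercube and the complete graph.} We obtain mixing times $\Theta(n2^n)$ and $\Theta(n\ln n)$ respectively (Theorem \ref{thm:ising}). On the hypercube the schedule is non-increasing and takes three values. On the complete graph it is periodic, and the threshold protects the ground state while all other states are reheated.
\item \textbf{General graphs of growing degree.} The proofs use no symmetry. They cover regular graphs with small return probabilities, all dense regular graphs, and regular expanders of sufficiently large degree.
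\end{itemize}
For the Potts model we only disprove the earlier claim. We do not construct a rapidly mixing schedule for it.

Section \ref{sec:prelim} defines the chains. Section \ref{sec:gap} treats a fixed penalty, Section \ref{sec:time} contains the model-independent theorems, and Section \ref{sec:apps} is devoted to spin systems.

\subsection{Notations}
We write $x_+=\max\{x,0\}$, and $\wedge,\vee$ for minimum and maximum. The symbols $\bO,\Omega,\Theta,o$ have their usual meanings, and $\|\cdot\|_{TV}$ is the total variation distance. For vectors, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are unweighted, and inequalities and scalar functions act coordinatewise. We write $\one_S$ for the indicator of $S$, $\one_v=\one_{\{v\}}$, and $\one$ for the all-ones vector. The uniform law on $\mcX$ is $\mathsf u$.

\section{Preliminaries}\label{sec:prelim}

Let $Q$ be a symmetric irreducible generator on $\mcX$, where $|\mcX|\ge2$. Let $\lambda$ be its spectral gap and $\thit=\max_{x,y}\E_x\tau_y$ its maximal expected hitting time. Put $U=\mcH-\mcH_{\min}$. We use the class of modifications of \citet{CZ21}.

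\begin{assumption}\label{ass}
The function $f:\mathbb R_+\to\mathbb R_+$ is differentiable and non-decreasing with $f(0)=0$, the threshold $c$ lies in $[\mcH_{\min},\mcH_{\max}]$, and the penalty satisfies $\alpha\ge0$.
\end{assumption}

\begin{definition}[MH on the modified landscape]
Under Assumption \ref{ass}, set
\[
\mcH_\alpha(x)=\int_{\mcH_{\min}}^{\mcH(x)}\frac{du}{1+\alpha f((u-c)_+)},\qquad \mu_\alpha=\frac{e^{-\mcH_\alpha}}{Z_\alpha},
\]
and let $M_\alpha$ be the generator with off-diagonal entries $Q(x,y)e^{-(\mcH_\alpha(y)-\mcH_\alpha(x))_+}$. A \emph{schedule} is a measurable map $t\mapsto\alpha_t\ge0$. For the chain $(X_t)$ with generator $M_{\alpha_t}$ at time $t$, define
\[
D(t)=\max_x\|\mP_x(X_t\in\cdot)-\mu\|_{TV},\qquad \tmix(\varepsilon)=\inf\{t\ge0: D(t)\le\varepsilon\}.
\]
\end{definition}

Thus $\mu_0=\mu$. We also put $R=|\mcX|/Z_0=|\mcX|\max_x\mu(x)\in[1,|\mcX|]$.

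\subsection{The modified Hamiltonian with $f(x)=e^x-1$}
For $c=\mcH_{\min}$ and $0<\alpha<1$, integration gives
\[
e^{-\mcH_\alpha}=\big((1-\alpha)e^{-U}+\alpha\big)^{1/(1-\alpha)}.
\]
The base lies in $[\alpha,1]$, and $\alpha^{\alpha/(1-\alpha)}\ge1/e$. Since also $\mcH_\alpha\le U$,
\begin{equation}\label{eq:sandwich}
e^{-U}\vee(\alpha/e)\le e^{-\mcH_\alpha}\le1\wedge(e^{-U}+\alpha).
\end{equation}
So $\mu_\alpha$ resembles a mixture of $\mu$ and $\mathsf u$, as in the defensive importance sampling of \citet{Hes95}.

\subsection{The modified Hamiltonian with bounded $f$}
Let $f_*(x)=3x^2-2x^3$ for $x\le1$ and $f_*(x)=1$ for $x\ge1$. If $f=f_*$ and $\mcH(x),\mcH(y)\ge c+1$, then
\begin{equation}\label{eq:bounded}
\mcH_\alpha(y)-\mcH_\alpha(x)=\frac{\mcH(y)-\mcH(x)}{1+\alpha},\qquad
\mcH_\alpha(x)\ge(c-\mcH_{\min})\vee\frac{U(x)}{1+\alpha}.
\end{equation}

\section{Spectral gap and hitting time bounds for a fixed penalty}\label{sec:gap}

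\begin{lemma}\label{lem:fixed}
Let $f(x)=e^x-1$, $c=\mcH_{\min}$ and $0<\alpha<1$. Then $\|\mu_\alpha-\mu\|_{TV}\le\alpha R$. Moreover, $\max_x\|e^{tM_\alpha}(x,\cdot)-\mu_\alpha\|_{TV}\le1/8$ in each of the following cases:
\begin{enumerate}
\item $\alpha R\le1$ and $t\ge100\,\thit/(\alpha R)$;
\item $t\ge2(\alpha\lambda)^{-1}\ln(64|\mcX|/\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich}, $\mu_\alpha\ge(Z_0/Z_\alpha)\mu$ and $Z_\alpha\le(1+\alpha R)Z_0$. This bounds the bias. Let $\mathcal E_\alpha$ and $\mathcal E_Q$ be the Dirichlet forms of $(M_\alpha,\mu_\alpha)$ and $(Q,\mathsf u)$. Since $\mu_\alpha(x)M_\alpha(x,y)=Q(x,y)(\mu_\alpha(x)\wedge\mu_\alpha(y))$ for $x\ne y$, \eqref{eq:sandwich} also gives
\begin{equation}\label{eq:forms}
\mathcal E_\alpha\ge\frac{\alpha|\mcX|}{eZ_\alpha}\mathcal E_Q,\qquad \Var_{\mu_\alpha}\le\frac{|\mcX|}{Z_\alpha}\Var_{\mathsf u}.
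\end{equation}

For (1) we use two identities for a reversible chain with kernel $p_t$, stationary law $\pi$ and Dirichlet form $\mathcal E$ \citep[Chapters 2 and 3]{AF02}:
\[
\E_x\tau_y+\E_y\tau_x=\sup_g\frac{(g(x)-g(y))^2}{\mathcal E(g,g)},\qquad
\E_\pi\tau_x=\int_0^\infty\Big(\frac{p_s(x,x)}{\pi(x)}-1\Big)ds.
\]
If $\alpha R\le1$, then $\mathcal E_\alpha\ge\alpha R\,\mathcal E_Q/(2e)$. Hence all expected hitting times of $M_\alpha$ are at most $4e\,\thit/(\alpha R)$. The integrand above is non-negative and non-increasing, so for $p_t=e^{tM_\alpha}$,
\[
4\|p_t(x,\cdot)-\mu_\alpha\|_{TV}^2\le\frac{p_{2t}(x,x)}{\mu_\alpha(x)}-1\le\frac{2e\,\thit}{\alpha Rt}\le\frac1{16}.
\]

For (2), the spectral gap of $M_\alpha$ is at least $\alpha\lambda/e$ by \eqref{eq:forms}, and $\min\mu_\alpha\ge\alpha/(e|\mcX|)$. The distance is therefore at most $\frac12(e|\mcX|/\alpha)^{1/2}e^{-\alpha\lambda t/e}\le1/8$.
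\end{proof}

\section{Time-dependent penalty: the optimal rate}\label{sec:time}

Our first main result bounds the error without reference to the critical height, or even to $\mcH_{\max}-\mcH_{\min}$. The schedules consist of consecutive stages $k=1,2,\dots$.

\begin{theorem}[Mixing time with $f(x)=e^x-1$]\label{thm:upper}
Let $Q$ and $\mcH$ be arbitrary, $f(x)=e^x-1$ and $c=\mcH_{\min}$.
\begin{enumerate}
\item If stage $k$ has penalty $2^{-k}/R$ and length $100\cdot2^k\thit$, then
\[
D(t)\le\frac{1600\,\thit}{t}\quad\text{for all }t>0,\qquad\text{and so}\qquad \tmix(\varepsilon)\le\frac{1600\,\thit}{\varepsilon}.
\]
\item If stage $k$ has penalty $2^{-k}$ and length $2^{k+1}\lambda^{-1}\ln(2^{k+6}|\mcX|)$, then for $\varepsilon\le1/2$,
\[
\tmix(\varepsilon)=\bO\Big(\frac{R}{\lambda\varepsilon}\ln\frac{|\mcX|}{\varepsilon}\Big)
\]
with an absolute constant.
\end{enumerate}
\end{theorem}

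The first schedule depends on $\mcH$ through $R$, while the second does not depend on $\mcH$. The next result shows that (1) is optimal, even among non-monotone schedules tailored to $\mcH$ and $\varepsilon$.

\begin{theorem}[Lower bounds for all modifications and schedules]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item For every $Q$ there is an $\mcH$ with $\mcH_{\max}-\mcH_{\min}=\ln(4|\mcX|)$ such that $\tmix(1/4)\ge\thit/2$ for all $f$, $c$ and schedules.
\item There is a generator $Q$ on three states with the following property. For every $\varepsilon\le1/100$ there is an $\mcH$ with $\mcH_{\max}-\mcH_{\min}=\ln(1/\varepsilon)$ such that $\tmix(\varepsilon)\ge1/(200\varepsilon)$ for all $f$, $c$ and schedules.
\end{enumerate}
\end{theorem}

In particular, for every proposal chain,
\[
\tfrac12\thit\le\sup_{\mcH}\ \inf_{f,c,(\alpha_t)}\tmix(1/4)\le6400\,\thit.
\]

\begin{rk}[Failure of \eqref{eq:CZ}]
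Let $Q$ flip each coordinate of $\{-1,1\}^N$ at rate $1/N$. By Lemma 6.1 of \citet{CZ21}, the hypotheses of their Theorem 5.3 hold for every $\mcH$ with $K$ of order $1/N$. For the Hamiltonian in Theorem \ref{thm:lower}(1), the bound \eqref{eq:CZ} would thus be $\bO(N^2)$. However, the mean return time formula gives $\thit\ge2^N-1$. In their proof, the derivative of the weighted squared distance to $\mu$ lacks a cross term involving $\mu/\mu_{\alpha_t}$. The Poincar\'e inequality is then applied as if that distance were measured from $\mu_{\alpha_t}$.

The polynomial hitting time bound in \citet[Theorem 3.1(6)]{C22} meets the same obstruction. Its hypotheses hold after adding a second, shallower isolated well, which changes holding times but not the jump chain.
\end{rk}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $a_k=2^{-k}$ in case (1) and $a_k=2^{-k}R$ in case (2). By Lemma \ref{lem:fixed}, the stationary law of stage $k$ is within $a_k$ of $\mu$, and the transition kernel of the whole stage contracts total variation by a factor of at most $1/4$. Let $D_k$ be the value of $D$ at the end of stage $k$. Then $D_0\le1\le a_0$ and
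\[
D_k\le a_k+\tfrac14(D_{k-1}+a_k).
\]
As $a_{k-1}=2a_k$, induction gives $D_k\le3a_k$. During stage $k$ the distance to its stationary law cannot increase, so $D(t)\le D_{k-1}+2a_k\le8a_k$ there. In case (1), this stage ends before time $200\cdot2^k\thit$, which proves the claim. In case (2), sum the lengths of the first $\lceil\log_2(3R/\varepsilon)\rceil$ stages and use $R\le|\mcX|$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
For (1), choose $z$ with $\max_x\E_x\tau_z=\thit$. Set $\mcH(z)=0$ and $\mcH=\ln(4|\mcX|)$ elsewhere, so that $\mu(z)\ge4/5$. Until it reaches $z$, the modified chain accepts every proposal. Thus $D(t)\le1/4$ forces $\max_x\mP_x(\tau_z>t)\le1/2$ for the $Q$-chain. The Markov property then gives $\thit\le2t$.

For (2), take $\mcX=\{0,1,2\}$ with $Q(0,1)=1$, $Q(0,2)=2$ and $Q(1,2)=0$. Set $\mcH(0)=\ln(1/\varepsilon)$ and $\mcH(1)=\mcH(2)=0$. Start at state $2$, let $p_i(t)=\mP(X_t=i)$, and put $a(t)=e^{-\mcH_{\alpha_t}(0)}\le1$. Then
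\[
p_1'=p_0-ap_1,\qquad p_2'=2p_0-2ap_2,\qquad p_0'\ge a-4p_0.
\]
The function $W=p_2-2p_1+\frac12=\frac32(p_2-p_1)+\frac12p_0$ satisfies
\begin{equation}\label{eq:W}
W'=-\tfrac43aW+\tfrac23ap_0,\qquad W(0)=\tfrac32,
\end{equation}
so it stays positive. Its value at $\mu$ is $\mu(0)/2\le\varepsilon$. Suppose that $D(T)\le\varepsilon$. Then $W(T)\le4\varepsilon$. If $\int_0^Ta\le1$, then \eqref{eq:W} gives $W(T)\ge\frac32e^{-4/3}$, a contradiction. Hence $\int_s^Ta=1$ for some $s\ge0$.

Let $q'=a-4q$ with $q(s)=0$. Then $p_0\ge q$ on $[s,T]$. By Cauchy--Schwarz,
\[
1=\Big(q(T)+4\int_s^Tq\Big)^2\le(2+4T)\Big(\frac{q(T)^2}2+4\int_s^Tq^2\Big)=(2+4T)\int_s^Taq.
\]
Using \eqref{eq:W} again,
\[
4\varepsilon\ge W(T)\ge\tfrac23e^{-4/3}\int_s^Tap_0\ge\frac1{12(1+2T)}.
\]
For $\varepsilon\le1/100$ this yields $T\ge1/(200\varepsilon)$. \qed

\section{Applications}\label{sec:apps}

By Theorem \ref{thm:lower}, rapid mixing for a spin system has to come from the structure of the model. Let $G=(V,E)$ be a simple $d$-regular graph on $N$ vertices, and let $P$ be its adjacency matrix divided by $d$. On $\mcX=\{-1,1\}^V$ consider
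\[
\mcH(\sigma)=-\frac J2\sum_{\{u,v\}\in E}\sigma_u\sigma_v-\frac h2\sum_v\sigma_v.
\]
The proposal flips each spin at rate $1/N$, so a unit of time is one proposal on average. Fix $J,h>0$ and $A,p\ge1$. Constants may depend on these four numbers unless called absolute, and $N$ is always sufficiently large in terms of them. Let $\gamma=1\wedge(1-\lambda_2(P))$, where $\lambda_2(P)$ is the second largest eigenvalue. We consider three classes of graphs.
\begin{itemize}
\item[(H)] \emph{High-dimensional:} $d\ge A^{-1}\ln N$, and $\max_vP^{2r}(v,v)\le Ad^{-8}$ for some positive integer $r\le A$.
\item[(D)] \emph{Dense:} $d\ge N/A$.
\item[(E)] \emph{Expanding:} $\gamma\ge d^{-1/8}\ln^2N$.
\end{itemize}

\begin{theorem}[Rapid mixing for the ferromagnetic Ising model]\label{thm:ising}
Take $f=f_*$ and $c=\mcH_{\min}+\delta$ with $\delta=(J\wedge h)d/2$. For each class there is a schedule, depending only on $N,d,J,h,A,p$, such that for $N^{-p}\le\varepsilon\le1/4$:
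\begin{enumerate}
\item under \textup{(H)}, $\tmix(\varepsilon)=\bO(N\ln N)$;
\item under \textup{(D)}, $\tmix(\varepsilon)=\bO(N\ln N\,\ln(1/\varepsilon))$;
\item under \textup{(E)}, $\tmix(\varepsilon)=\bO(N^{21/11}\ln N\,\ln(1/\varepsilon))=\bO(N^2)$.
\end{enumerate}
The schedule is non-increasing in \textup{(1)} and periodic in \textup{(2)} and \textup{(3)}. In all three classes, every choice of $f$, $c$ and schedule has $\tmix(1/4)=\Omega(N\ln N)$.
\end{theorem}

\begin{rk}[Examples]
The steps of a closed walk on the $n$-dimensional hypercube can be paired by coordinate. Thus $P^{16}(v,v)\le15!!\,n^{-8}$, condition (H) holds, and $\tmix(1/4)=\Theta(n2^n)$. The graph $K_n$ satisfies (D), which gives $\Theta(n\ln n)$. Every regular graph with $d\ge\ln N$ for which the nontrivial eigenvalues of $P$ are $\bO(d^{-1/2})$ is also covered, by (H) if $d\le N^{1/8}$ and by (E) otherwise.

In this regime $\mu$ is concentrated near the all-plus state $\mathbf{+1}$. The difficulty is to reach that region from every initial state using only values of the energy.
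\end{rk}

For comparison, we record how the earlier algorithm behaves.

\begin{theorem}[Torpid mixing under the logarithmic schedule]\label{thm:log}
Let $f(x)=x^2$, $c=\mcH_{\min}+\bO(1)$ and $\alpha_t=\frac{3\pi}2/\ln(e^{3\pi/2}+p_0t)$ with $0<p_0=\bO(1)$. Then $\tmix(1/4)\ge e^{\Omega(N^2)}$ for the Ising model on the hypercube and on the complete graph. The same holds for the Potts model $\mcH(\sigma)=-J\sum_{\{u,v\}\in E}\one_{\{\sigma_u=\sigma_v\}}$ with a fixed number $q\ge2$ of colours on the two-dimensional torus with $N$ vertices.
\end{theorem}

To prove Theorem \ref{thm:ising}, we first work at inverse temperatures of order $1/d$ and produce a configuration in which most local fields are positive. We then set $\alpha=0$ and show that such a configuration relaxes to $\mu$.

\subsection{Coupling and high-temperature estimates}
Through Section \ref{subsec:dense}, time is measured in \emph{sweeps} of $N$ units. Put
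\[
\theta=\frac h{Jd},\qquad y=P\sigma,\qquad \phi_v=2b(y_v+\theta).
\]
Give each vertex a plus clock and a minus clock, all independent Poisson processes of rate one. Attach an independent uniform mark in $[0,1]$ to each ring. In the \emph{$b$-dynamics}, a ring of sign $s$ at $v$ sets $\sigma_v=s$ if its mark is at most $e^{s\phi_v}$. This is MH at inverse temperature $2b/(Jd)$, and the construction preserves the coordinatewise order. Its stationary law is $\pi_{b,\theta}$, where
\[
\pi_{b,\vartheta}(\sigma)\propto\exp\Big(\frac b2\langle\sigma,P\sigma\rangle+b\vartheta\sum_v\sigma_v\Big).
\]
We specify a penalty by the value $b=Jd/(2(1+\alpha))$.

\begin{lemma}\label{lem:dom}
The modified chain stochastically dominates the $b$-dynamics with the same schedule and initial state. It leaves $\mathbf{+1}$ at rate at most $Ne^{-\delta}$.
\end{lemma}

\begin{proof}
A state with $k\ge1$ minus spins has $U\ge Jk(d+1-k)_++hk\ge2\delta\ge\delta+1$. By \eqref{eq:bounded}, the two chains have the same rates except for flips out of $\mathbf{+1}$. For the modified chain these rates are no larger, and each is at most $e^{-\delta}$. Use the same clocks and marks for both chains.
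\end{proof}

Consider two processes driven by the same clocks and marks, with local fields $\phi$ and $\phi'$. A disagreement at $u$ is created at rate at most $|\phi_u-\phi'_u|$ and removed at rate at least $1-|\phi_u-\phi_u'|$. Thus $q_u=\mP(\sigma_u\ne\sigma_u')$ satisfies
\begin{equation}\label{eq:disagree}
\dot q_u\le-q_u+\E|\phi_u-\phi'_u|.
\end{equation}

Say that $F$ has \emph{sensitivity} $w\in\mathbb R_+^V$ if flipping spin $u$ changes $F$ by at most $w_u$. Say that $Y$ is \emph{$(s,W)$-concentrated} if
\[
\ln\E e^{z(Y-\E Y)}\le\tfrac12sz^2e^{|z|W}\qquad\text{for all }z\in\mathbb R.
\]
This implies $\Var Y\le s$. The next lemma is a Dobrushin-type estimate of a standard kind; compare \citet{Kul03}.

\begin{lemma}\label{lem:conc}
Let $F$ have sensitivity $w$, and put $K_t=e^{t(10P-I)}$.
\begin{enumerate}
\item For the $\frac52$-dynamics, $\sigma\mapsto\E_\sigma F(\sigma(t))$ has sensitivity $K_tw$. From any fixed state, $F(\sigma(t))$ is $\big(\int_0^t\|K_sw\|_2^2\,ds,\ \sup_{s\le t}\|K_sw\|_\infty\big)$-concentrated.
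\item For $0\le b<1$ and any $\vartheta$, $F$ is $\big(\frac12\langle w,(I-bP)^{-1}w\rangle,\ \|w\|_\infty\big)$-concentrated under $\pi_{b,\vartheta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b=5/2$, \eqref{eq:disagree} gives $\dot q\le(10P-I)q$. Since $K_t$ is symmetric with non-negative entries, the sensitivity bound follows. The martingale $s\mapsto\E[F(\sigma(t))\mid\sigma(s)]$ therefore jumps by at most $(K_{t-s}w)_u$ when $u$ flips, which happens at rate at most one. Its exponential martingale, together with $e^x-1-x\le\frac12x^2e^{|x|}$, proves (1).

For (2) use the heat-bath dynamics, which resamples $\sigma_v$ at rate one with mean $\tanh(b(y_v+\vartheta))$. Two optimally coupled copies with fields $\vartheta,\vartheta'$ satisfy
\begin{equation}\label{eq:hb}
\dot q\le(bP-I)q+\tfrac b2|\vartheta-\vartheta'|\one.
\end{equation}
Repeat the proof of (1) with $\vartheta'=\vartheta$ and $e^{s(bP-I)}$ in place of $K_s$, and let $t\to\infty$.
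\end{proof}

\begin{lemma}\label{lem:high}
Let $b=1-\kappa\in[\frac12,1)$, $\vartheta\ge0$ and $m=b\vartheta/\kappa$. Let $g\ge\max_v(P^2(I-bP)^{-1})(v,v)$.
\begin{enumerate}
\item Under $\pi_{b,\vartheta}$, with an absolute constant $C$,
\[
\Var y_v\le2g,\qquad \E e^{|y_v-\E y_v|/\sqrt g}\le C,\qquad |\E\sigma_v-m|\le C\kappa^{-1}(m^3+g^{3/2}).
\]
\item If $\mathcal S$ is increasing and $\pi_{b,\vartheta}(\mathcal S)\ge\frac12$, then $\pi_{b,\theta}(\mathcal S)\ge\frac14\exp(-2N(\vartheta-\theta)_+^2/\kappa)$.
\item From any state, the $b$-dynamics is within $N^{-p-1}$ of $\pi_{b,\theta}$ in total variation after $\bO(\kappa^{-2}\ln N)$ sweeps.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma \ref{lem:conc}(2), $y_v$ is $(2g,2/d)$-concentrated. As $g\ge P^2(v,v)=1/d$, the first two bounds follow. Taking $\vartheta'=0$ in \eqref{eq:hb} gives $|\E\sigma_v|\le m$, and also $\vartheta\le m$. Now $\E\sigma_v=\E\tanh(b(y_v+\vartheta))$ and $|\tanh x-x|\le|x|^3$. Hence
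\[
\|(I-bP)\E\sigma-b\vartheta\one\|_\infty\le C(m^3+g^{3/2}).
\]
Apply $(I-bP)^{-1}$, whose norm on $\ell^\infty$ is $1/\kappa$.

(2) If $\vartheta\le\theta$, use monotonicity in the field. Otherwise note that $\Var(\sum_v\sigma_v)\le2N/\kappa$ at every field, by Lemma \ref{lem:conc}(2). Integrating twice in the field gives $\mathrm{KL}(\pi_{b,\vartheta}\|\pi_{b,\theta})\le N(\vartheta-\theta)^2/\kappa$. Conclude with the entropy inequality $\nu(\mathcal S)\ln(1/\pi(\mathcal S))\le\mathrm{KL}(\nu\|\pi)+\ln2$.

(3) We use \citet[Theorem 2 and Corollary 2]{Mar15}: if the one-site conditional probabilities of $\pi$ are at least $a$, and its Dobrushin matrix has $\ell^2$ operator norm at most $1-\kappa$, then
\[
\operatorname{Ent}_\pi(F^2)\le Ca^{-1}\kappa^{-2}\sum_v\E_\pi\Var_\pi(F\mid\sigma_{V\setminus\{v\}}).
\]
Here $a$ is an absolute constant, and the Dobrushin matrix is entrywise at most $bP$. The sum is the heat-bath Dirichlet form, which is at most the MH form. A logarithmic Sobolev inequality with constant $C_{LS}$ gives distance $\varepsilon$ in time $\bO(C_{LS}(\ln\ln(1/\min\pi)+\ln(1/\varepsilon)))$ \citep{DSC96}. Finally, $\ln(1/\min\pi_{b,\theta})=\bO(N)$.
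\end{proof}

We shall use (H) in the following form. For $0<\xi\le1/20$, $j\in\{2,4\}$ and $0\le s\le\frac23\ln d$,
\begin{equation}\label{eq:spectral}
(P^jK_s)(v,v)\le\xi^{j-2}e^{-s/2}d^{-1}+A\xi^{-2A}d^{-2}.
\end{equation}
Indeed, the spectral measure of $P$ at $v$ has second moment $1/d$, and $e^{s(10x-1)}\le e^{-s/2}$ on $[-\xi,\xi]$. The complement has mass at most $A\xi^{-2A}d^{-8}$, and there $e^{s(10x-1)}\le d^6$. Since $\xi$ is arbitrary, \eqref{eq:spectral} gives in particular $\max_vP^4(v,v)=o(1/d)$.

\subsection{Relaxation at zero penalty}
In this subsection $G$ belongs to any of the three classes. Let $\mathcal G=\{\sigma:\min_vy_v\ge1/2\}$.

\begin{lemma}\label{lem:target}
There is a constant $c_0>0$ with $\mu(\sigma_v=-1)\le e^{-c_0d}$ for all $v$. Moreover, $\mu(\mathcal G)\ge1-N^{-p-1}$.
\end{lemma}

\begin{proof}
Use the Edwards--Sokal coupling, with the field represented by a ghost vertex of spin $+1$. Its open edges dominate independent percolation with parameter $\tanh(J/2)$ on $E$ and $\tanh(h/2)$ on ghost edges \citep[Chapters 1 and 3]{Gri06}. Let $\Gamma(S)$ be the set of neighbours of $S$. There are $|\Gamma(S)\setminus S|$ edge-disjoint paths of length two from $S$ to the ghost. Therefore
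\[
\mu(\sigma\equiv-1\text{ on }S)\le e^{-c_0|\Gamma(S)\setminus S|},\qquad e^{-c_0}=1-\tanh(J/2)\tanh(h/2).
\]
This gives the first claim. Under (D) or (E) we have $d\ge\ln^{16}N$, and the second claim follows by a union bound.

Under (H), let $S\subset\Gamma(v)$ with $|S|\ge d/4$. Since $\one_S\le dP\one_v$, Cauchy--Schwarz gives
\[
|\Gamma(S)|\ge\frac{|S|^2}{\|P\one_S\|_2^2}\ge\frac1{16P^4(v,v)}.
\]
Thus $|\Gamma(S)\setminus S|/d\to\infty$ uniformly. A union bound over at most $N2^d\le e^{(A+1)d}$ such sets finishes the proof.
\end{proof}

\begin{definition}
A configuration is an \emph{$(L,\zeta)$-seed} if every vertex has at most $\zeta d$ neighbours in $B=\{u:d\,y_u<L\}$.
\end{definition}

Seeds form an increasing event. That a small bias takes over at large degree is familiar from zero-temperature dynamics \citep{Mor11}. We need the following quantitative version.

\begin{lemma}\label{lem:quench}
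Fix $\zeta\in(0,1/32]$. Suppose that $\sqrt d\le L\le d/2$ and $(4\zeta)^{L/8}\le N^{-p-2}$. Started from an $(L,\zeta)$-seed, the chain with $\alpha=0$ is within $8N^{-p-1}$ of $\mu$ after $T=3(p+2)\ln N$ sweeps.
\end{lemma}

\begin{proof}
Write $S_v=d\,y_v$, so that $\phi_v=JS_v+h$, and let $B$ refer to the initial state. Call a vertex \emph{unlucky} if its minus clock has a ring in $[0,T]$ with mark at most $e^{-JL/2}$. Let $D_v(t)$ count the neighbours of $v$ in $B$ whose minus clock has rung by time $t$. Let $I_v(t)$ count the initially negative neighbours outside $B$ whose plus clock has rung by time $t$. We claim that each of the following events fails with probability at most $N^{-p-1}$.
\begin{enumerate}
\item[(a)] Every vertex has fewer than $L/8$ unlucky neighbours.
\item[(b)] For every $v$ with $S_v(0)\le d/4$, we have $D_v(t)-I_v(t)<L/8$ for all $t$.
\item[(c)] Every plus clock rings by time $T/3$.
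\end{enumerate}
For (a), the failure probability is at most $N(dTe^{-JL/2})^{L/8}\le Ne^{-JL^2/32}$. Here we used $d\le L^2$ and $L=\Omega(\ln N)$, which also give the required bound. In (b), the count $D_v$ involves $i\le\zeta d$ clocks and $I_v$ involves $j\ge3d/8-\zeta d\ge d/4$ clocks. Their first rings come in uniformly random order. By reflection, $D_v-I_v$ reaches a level $k\le i$ with probability
\[
\binom{i+j}{i-k}\Big/\binom{i+j}{i}\le(i/j)^k\le(4\zeta)^k,
\]
and it never reaches higher levels. Union bounds now give the claim for (b) and (c).

On these events, $S_v(t)>L/2$ for all $v\notin B$ and $t\le T$. To see this, consider the first ring that violates the inequality. Up to and including that ring, all plus rings outside $B$ are accepted, and minus rings outside $B$ are accepted only at unlucky vertices. Hence
\[
S_v(t)>S_v(0)+2I_v(t)-2D_v(t)-L/4.
\]
For $v\notin B$ the right side is at least $L/2$. This follows from (b) if $S_v(0)\le d/4$, and from $2D_v\le d/16\le S_v(0)/4$ otherwise. So there is no violating ring.

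By (c), every minus spin during $[T/3,T]$ lies in $B$ or is unlucky. Each vertex then has at most $\zeta d+L/8\le d/4$ negative neighbours. Thus the chain stays in $\mathcal G$ during $[T/3,T]$.

Run a stationary copy with the same clocks and marks. Every state in $\mathcal G$ is a seed. By Lemma \ref{lem:target}, both copies stay in $\mathcal G$ during $[T/3,T]$ except with probability $7N^{-p-1}$. While they do, each disagreement disappears at rate at least one. New disagreements arise only next to existing ones, at rate at most $e^{-Jd/2}$ per site. Since $de^{-Jd/2}\le1/2$, the expected number of disagreements at time $T$, counted only if neither copy has left $\mathcal G$ since $T/3$, is at most $Ne^{-T/3}=N^{-p-1}$.
\end{proof}

\subsection{The hypercube and high-dimensional graphs: proof of Theorem \ref{thm:ising}(1)}
For $b$ of order one, the field produces a drift of order $1/d$. The MH acceptance rule is not differentiable at $\phi_v=0$, and our linearization error is also of order $1/d$. We overcome this by first equilibrating slightly below $b=1$, which multiplies the magnetization by a large constant without enlarging the error.

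Let $\eta\in(0,1/3]$ be an absolute constant, chosen in Step 3. Set
\[
\kappa=\frac{\eta h}{2(h+J)},\qquad b_0=1-\kappa,\qquad m=\frac{b_0\theta}{\kappa}\ge\frac{\theta+1/d}{\eta},\qquad T_1=\frac13\ln\frac\eta m\le\frac13\ln d.
\]
The schedule uses $b=b_0$ for the $\bO(\ln N)$ sweeps of Lemma \ref{lem:high}(3), then $b=5/2$ for $T_1$ sweeps, and then $\alpha=0$. In Steps 1--4, $\sigma(t)$ denotes the $\frac52$-dynamics started from $\pi_{b_0,\theta}$, and $t\le T_1$. The constants $C,C_1$ in these steps are absolute, provided that $N$ is large in terms of $\kappa$ and the other fixed parameters.

\smallskip\noindent\emph{Step 1: fluctuations of the local field.}
Condition on $\sigma(0)$ and apply both parts of Lemma \ref{lem:conc} to $y_v$, which has sensitivity $2P\one_v$. This gives
\begin{equation}\label{eq:var}
\Var y_v(t)\le4\int_0^t(P^2K_{2s})(v,v)\,ds+2\big(P^2K_{2t}(I-b_0P)^{-1}\big)(v,v)\le\frac9d.
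\end{equation}
Each term is at most $(4+o(1))/d$, by the splitting used for \eqref{eq:spectral} with $\xi=1/20$. For the second term, note that $(1-b_0x)^{-1}$ is at most $2$ on $[-\xi,\xi]$ and at most $1/\kappa$ elsewhere.

\smallskip\noindent\emph{Step 2: linearization of the drift.}
The generator applied to $\sigma_v$ equals
\begin{equation}\label{eq:drift}
-2\sigma_v+(\sigma_v+\operatorname{sgn}\phi_v)(1-e^{-|\phi_v|}).
\end{equation}
This differs from $-2\sigma_v+\phi_v+\sigma_v|\phi_v|$ by at most $\phi_v^2$. Put $\Lambda(t)=\max_v\sup_{s\le t}\E\phi_v(s)^2$. We claim that
\begin{equation}\label{eq:kink}
\big|\E[\sigma_v(t)|\phi_v(t)|]\big|\le C(d^{-1}+\Lambda(t)).
\end{equation}

We use a cavity argument. Let $\hat\sigma$ have the same initial spins, clocks and marks off $v$, but with $\hat\sigma_v\equiv0$. Let $\hat\phi$ be its local field. Put $q_u=\mP(\sigma_u\ne\hat\sigma_u)$ for $u\ne v$, and $q_v=0$. By \eqref{eq:disagree}, $\dot q\le(10P-I)q+5P\one_v$, with $q(0)=0$. Hence \eqref{eq:spectral} gives
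\begin{equation}\label{eq:cavity}
\E|\phi_v(t)-\hat\phi_v(t)|\le10(Pq(t))_v\le50\int_0^t(P^2K_s)(v,v)\,ds\le C/d.
\end{equation}
Both fields are bounded by $10$, so $\E\hat\phi_v(t)^2\le\Lambda(t)+C/d$.

Let $\mathcal F$ be generated by the initial spins, clocks and marks off $v$, and set $\tilde\sigma(t)=\E[\sigma_v(t)\mid\mathcal F]$. The clocks and marks at $v$ are independent of $\mathcal F$ and $\sigma(0)$. Thus \eqref{eq:drift} remains the drift of $\sigma_v$ given $\mathcal F$, and
\[
|\tilde\sigma(t)|\le e^{-2t}|\tilde\sigma(0)|+2\int_0^te^{-2(t-s)}\,\E\big[|\phi_v(s)|\,\big|\,\mathcal F\big]\,ds.
\]
Also $|\tilde\sigma(0)|=|\tanh(b_0(y_v(0)+\theta))|\le|\phi_v(0)|$. Minkowski's inequality gives $\E\tilde\sigma(t)^2\le\Lambda(t)$. Since $\hat\phi_v$ is $\mathcal F$-measurable, $\E[\sigma_v|\hat\phi_v|]=\E[\tilde\sigma|\hat\phi_v|]$. Cauchy--Schwarz and \eqref{eq:cavity} now prove \eqref{eq:kink}.

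\smallskip\noindent\emph{Step 3: growth of the mean.}
Let $a(t)=me^{3t}$, so that $a(T_1)=\eta$. We show that
\begin{equation}\label{eq:track}
\|\E\sigma(t)-a(t)\one\|_\infty\le a(t)/2\qquad(t\le T_1).
\end{equation}
At $t=0$ the left side is $\bO(d^{-3/2})=o(m)$, by Lemma \ref{lem:high}(1) with $g=1/(\kappa d)$. As long as \eqref{eq:track} holds, \eqref{eq:var} and $\theta\le m$ give $\Lambda(t)\le C(d^{-1}+a(t)^2)$. Step 2 then yields
\[
\Big\|\frac d{dt}\E\sigma-(5P-2I)\E\sigma\Big\|_\infty\le C_1\big(\theta+d^{-1}+a(t)^2\big)
\]
with an absolute $C_1\ge1$. The matrix $e^{t(5P-2I)}$ has non-negative entries and row sums $e^{3t}$. Variation of constants therefore gives
\[
\frac{\|\E\sigma(t)-a(t)\one\|_\infty}{a(t)}\le o(1)+\frac{C_1(\theta+d^{-1})}{3m}+\frac{C_1a(t)}3\le o(1)+\frac{2C_1\eta}3.
\]
Choose $\eta=1/(3C_1)$. The right side is then less than $1/2$, and \eqref{eq:track} follows by continuity.

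\smallskip\noindent\emph{Step 4: formation of a seed.}
Take $L=\eta d/4$. As $d\ge A^{-1}\ln N$, there is a constant $\zeta$ satisfying the hypotheses of Lemma \ref{lem:quench}. Define
\[
\psi(x)=1\wedge(3-8x/\eta)_+,\qquad F_v=\sum_uP(v,u)\psi(y_u).
\]
Since $\psi=1$ on $(-\infty,\eta/4]$, a configuration is a seed if $\max_vF_v\le\zeta$. At time $T_1$ we have $\E y_u\ge\eta/2$, while $\psi$ vanishes above $3\eta/8$. So $\E F_v=\bO(1/d)$, by \eqref{eq:var} and Chebyshev's inequality.

The function $F_v$ has sensitivity $w=(16/\eta)P^2\one_v$. The entries of the positive semidefinite matrix $P^2K_s$ are bounded by its largest diagonal entry. Thus \eqref{eq:spectral}, with $\xi$ arbitrarily small, gives
\[
\sup_{s\le T_1}\|K_sw\|_\infty=\bO(1/d),\qquad \int_0^{T_1}\|K_sw\|_2^2\,ds+\kappa^{-1}\|K_{T_1}w\|_2^2=o(1/d).
\]
Apply Lemma \ref{lem:conc}(1) given $\sigma(0)$, and then Lemma \ref{lem:conc}(2) to the conditional mean. For every fixed $K$, we obtain $\ln\E e^{Kd(F_v-\E F_v)}=o(d)$ at time $T_1$. Consequently
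\[
\mP(F_v>\zeta)\le e^{-K\zeta d/2+o(d)}\le N^{-p-2}
\]
if $K$ is a large enough constant. Hence $\sigma(T_1)$ is a seed with probability at least $1-N^{-p-1}$.

\smallskip
By Lemmas \ref{lem:high}(3) and \ref{lem:dom}, the modified chain is a seed after the first two stages with probability at least $1-2N^{-p-1}$, whatever its initial state. By Lemma \ref{lem:quench}, its distance to $\mu$ is at most $10N^{-p-1}\le\varepsilon$ after $\bO(\ln N)$ sweeps in total. \qed

\subsection{Dense graphs and expanders: proof of Theorem \ref{thm:ising}(2) and (3)}\label{subsec:dense}
Here the field need not dominate the fluctuations of the total magnetization, so we repeat the attempt. Take $L=\sqrt d$ and $\zeta=1/32$. Lemma \ref{lem:quench} applies, because $d\ge\ln^{16}N$. Below we find $b=1-\kappa$ such that
\begin{equation}\label{eq:seed}
\pi_{b,\theta}(\sigma\text{ is a seed})=\Omega(1),
\end{equation}
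with $\kappa=1/2$ under (D) and $\kappa^{-1}=\bO(N^{5/11})$ under (E).

Assume this for the moment. One cycle of the schedule uses this $b$ for the $\bO(\kappa^{-2}\ln N)$ sweeps of Lemma \ref{lem:high}(3), and then $\alpha=0$ for $3(p+2)\ln N$ sweeps. We have $\mu(\mathbf{+1})\ge1-Ne^{-c_0d}$ by Lemma \ref{lem:target}. By Lemmas \ref{lem:dom} and \ref{lem:quench}, a cycle started anywhere ends at $\mathbf{+1}$ with probability at least a constant $\rho>0$. Lemma \ref{lem:dom} also bounds the rate of leaving $\mathbf{+1}$. After $k$ cycles, lasting $t$ sweeps in total, the distance to $\mu$ is therefore at most
\[
(1-\rho)^k+tNe^{-\delta}+Ne^{-c_0d}.
\]
Take $k=\lceil\rho^{-1}\ln(2/\varepsilon)\rceil$. The last two terms decay faster than every power of $N$, and both bounds of the theorem follow.

\subsubsection{Proof of \eqref{eq:seed} for dense graphs}
Apply Lemma \ref{lem:high}(1) with $b=\kappa=1/2$, $g=2/d$ and $\vartheta=m=K/\sqrt d$, where $K>2$ is a constant. Under $\pi_{b,\vartheta}$ we have $\E y_v\ge(K-1)/\sqrt d$ and $\Var y_v\le4/d$. Hence $\E|B|\le4N/(K-2)^2\le d/64$ for large $K$. With probability at least $1/2$ we have $|B|\le d/32$, and then $\sigma$ is a seed. Lemma \ref{lem:high}(2) bounds the probability in \eqref{eq:seed} below by $\frac14e^{-4AK^2}$. \qed

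\subsubsection{Proof of \eqref{eq:seed} for expanders}
Set
\[
m=d^{-3/8},\qquad \kappa=\frac{100}{Nm^2}\vee\frac{\theta}{2m},\qquad \vartheta=\frac{\kappa m}b\le2\kappa m.
\]
Then $\kappa=o(1)$ and $\kappa^{-1}=\bO(Nd^{-3/4}\wedge d^{5/8})=\bO(N^{5/11})$. Either $\vartheta\le\theta$ or $N\vartheta^2/\kappa\le400$. By Lemma \ref{lem:high}(2), it suffices to show that seeds have probability at least $1/2$ under $\pi_{b,\vartheta}$. We work under this law.

Separating the top eigenvalue gives
\[
(P^2(I-bP)^{-1})(v,v)\le\frac1{N\kappa}+\frac1{\gamma d}\le m^2.
\]
Use Lemma \ref{lem:high}(1) with $g=m^2=o(\kappa)$. It gives $\E\sigma_v=(1+o(1))m$ uniformly in $v$, and $\|y\|_\infty\le3m\ln N$ with probability $1-o(1)$. By Lemma \ref{lem:conc}(2), the average spin $\bar\sigma$ has variance at most $2/(N\kappa)\le m^2/50$. So $\bar\sigma\ge m/2$ with probability at least $7/8$.

It remains to compare $y_v$ with $\bar\sigma$. We follow the treatment of mean-field equations by \citet{Cha07}. His Theorem 1.5 contains the following statement. Let $(\sigma,\sigma')$ be exchangeable, $F$ antisymmetric, and $Y(\sigma)=\E[F(\sigma,\sigma')\mid\sigma]$. If
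\[
\tfrac12\E\big[|Y(\sigma)-Y(\sigma')|\,|F(\sigma,\sigma')|\,\big|\,\sigma\big]\le s,
\]
then $\mP(|Y|\ge x)\le2e^{-x^2/(2s)}$.

Obtain $\sigma'$ by resampling a uniformly chosen spin, and take $F=N(P(\sigma-\sigma'))_v$. Then $Y$ is the $v$th coordinate of $P(\sigma-\tanh(b(y+\vartheta\one)))$. A flip at $u$ changes $Y$ by at most $2P(v,u)+2P^2(v,u)\le4/d$, so we may take $s=4/d$. With probability $1-o(1)$, all these coordinates are therefore at most $4\sqrt{\ln N/d}$ in absolute value. Since $(m\ln N)^3=o(d^{-1/2})$, linearizing $\tanh$ shows that, with probability $1-o(1)$,
\[
(I-bP)y=b\vartheta\one+r,\qquad \|r\|_\infty\le5\sqrt{\ln N/d}.
\]
Let $r^\circ$ be $r$ minus its average. The average of $y$ is $\bar\sigma$, so $y-\bar\sigma\one=\int_0^\infty e^{-s(I-bP)}r^\circ\,ds$. Bounding the semigroup in both $\ell^\infty$ and $\ell^2$ gives
\[
\|y-\bar\sigma\one\|_\infty\le\|r^\circ\|_\infty\int_0^\infty\big(1\wedge\sqrt Ne^{-\gamma s}\big)ds=\bO\Big(\frac{\ln^{3/2}N}{\gamma\sqrt d}\Big)=o(m),
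\]
where the last step is (E). Thus $\min_vy_v\ge m/4\ge d^{-1/2}$ with probability at least $7/8-o(1)$. On this event $B$ is empty. \qed

\subsection{Lower bounds for the Ising and Potts models}
We return to the original time scale.

\subsubsection{Proof of the lower bound in Theorem \ref{thm:ising}}
All three classes have $d\ge A^{-1}\ln N$. Put $s=\frac12(1\wedge(c_0/A))$. By Lemma \ref{lem:target}, the expected number of minus spins under $\mu$ is at most $N^{1-2s}$. Start the chain from the all-minus state. With probability $1-o(1)$, at least $N^{1-s}/2$ sites receive no proposal before time $sN\ln N$. By Markov's inequality, $D(t)=1-o(1)$ uniformly up to that time. \qed

\subsubsection{Proof of Theorem \ref{thm:log}}
Let $\nu_t$ be the law of the chain started from $\mathsf u$, and put
\[
\omega_t(x)=\mathsf u(x)\exp\int_{\mcH(x)}^{\mcH_{\max}}\frac{du}{1+\alpha_t(u-c)_+^2}.
\]
This measure is proportional to $\mu_{\alpha_t}$, so $\omega_tM_{\alpha_t}=0$. It is non-decreasing in $t$, and $\omega_0\ge\nu_0$. Thus $\frac d{dt}(\omega_t-\nu_t)\ge(\omega_t-\nu_t)M_{\alpha_t}$, and positivity of the evolution gives
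\begin{equation}\label{eq:density}
\nu_t\le\omega_t\le\mathsf u\,\exp\Big(c-\mcH_{\min}+\frac{\pi}{2\sqrt{\alpha_t}}\Big).
\end{equation}

Each model has a set $\mathcal S$ with $\mu(\mathcal S)\ge1/2$ and $\mathsf u(\mathcal S)\le e^{-\Omega(N)}$. For the Ising models, take the states with at least $3N/4$ plus spins and use Lemma \ref{lem:target}. For the Potts model, let $Y$ be the fraction of the $2N$ edges that are monochromatic. Any $k$ edges are all monochromatic with $\mathsf u$-probability at least $q^{-k}$. Expanding the product over edges gives
\[
\E_{\mathsf u}e^{2NJY}\ge\big(1+(e^J-1)/q\big)^{2N}=e^{2NJ(1/q+2s)},
\]
where $s>0$ by strict convexity of the exponential. For $\mathcal S=\{Y>1/q+s\}$ we get $\mu(\mathcal S^c)\le e^{-2NJs}$. The bounded differences inequality gives $\mathsf u(\mathcal S)\le e^{-\Omega(N)}$.

If $D(t)\le1/4$, then $\nu_t(\mathcal S)\ge1/4$. By \eqref{eq:density} this forces $1/\alpha_t=\Omega(N^2)$, and hence $t\ge e^{\Omega(N^2)}$. \qed

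\end{document}
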